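# One ordering for all budgets and all models in single-shot batch active learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-shot active learner chooses its queries before it sees any label. In practice it often produces an ordering of the pool, because the budget is not known in advance and the model may grow with the budget. Known guarantees for such orderings lose a logarithmic or constant factor in the number of labels. We show that for the squared loss this factor can be removed.

For every nested sequence of linear models and every $r>1$, there is one label-free random ordering with the following property. For every $d$ and arbitrary labels, the first $rd$ labels give an unbiased estimate of the best fit in the $d$-dimensional model, with expected loss at most $((r+1)/(r-1))^2$ times the optimum. More generally, one increasing family of batches serves all models at all accuracies. Its size has the optimal leading constant both at high accuracy and close to interpolation.

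For a fixed model, every prefix of length $n\ge d$ of one ordering attains the factor $1+d/(n-d+1)$. For changing models, the same factor holds for the area under the learning curve. As a consequence, one ordering competes with fully supervised kernel regularized least squares for all regularization parameters at once, with no additional term for misspecification.

**Keywords** Active learning · Agnostic regression · Nested designs · Volume sampling · Kernel methods

## 1 Introduction

When labels come from an expert, it is convenient to prepare the whole list of queries beforehand. The expert works down the list and never waits for a model to be retrained. Viering, Krijthe and Loog (2019) study this single-shot setting for kernel regularized least squares (KRLS). They compare three criteria for the distance between the batch and the pool: the Discrepancy, the maximum mean discrepancy (MMD) and their Nuclear Discrepancy.

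Their theory concerns one batch, but their algorithm produces an ordering. It adds one point at a time, and it is judged by the area under the whole learning curve. This is the natural object, since an annotator may stop early or a project may later receive more money. Labels that have been paid for should remain useful. They should also remain useful when the extra labels allow a richer model.

It is not clear that a good ordering exists. Good batches for two models need not be nested, even if the models are. Polynomial interpolation is the classical example: the best nodes for one degree are not contained in the best nodes for the next. Buying a new batch whenever the model has grown by a factor $b$ multiplies the cost by up to $b^2/(b-1)\ge4$. For rapidly decaying spectra, such as that of the Gaussian kernel, a constant factor in labels changes the rate at which the loss decreases.

The agnostic setting adds a second difficulty. The bounds of Viering et al. then contain a misspecification term that the learner cannot influence, and they leave probabilistic bounds for this setting open.

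We address both questions. We place the randomness in the ordering, allow arbitrary labels, and compare with the best fit to the fully labeled pool. The main finding is that a constant loss factor can be guaranteed for all nested models at once, with a number of labels per parameter that is arbitrarily close to one.

### 1.1 Overview and contributions

Section 2 discusses related work and Sect. 3 fixes the setting. Section 4 treats a fixed model, and Sect. 5 contains the main results, on growing models. Section 6 gives lower bounds and the application to kernels. We close with a discussion and conclusion in Sects. 7 and 8. Background and proofs are in the Appendix. The contributions are:

1. One ordering for all nested models, with arbitrarily small oversampling (Theorem 2).
2. One family of batches for all models and accuracies, with an additive formula for its size and a lower bound that matches in both extreme regimes (Theorem 3 and Proposition 1).
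3. For a fixed model, an ordering with the factor $1+d/(n-d+1)$ at every budget and a monotone learning curve (Theorem 1).
4. The same factor for the area under the learning curve, however the model changes (Theorem 4).

**Table 1** Summary of the guarantees. They hold for arbitrary labels, in expectation over a label-free random choice. The loss factor is relative to the best fit in a model of dimension $d$.

| One design serves | Labels | Loss factor | Section |
|---|---|---|---|
| one model, all budgets | $n\ge d$ | $1+\frac d{n-d+1}$ | 4 |
| all nested models | $rd$, any $r>1$ | $\left(\frac{r+1}{r-1}\right)^2$ | 5.1 |
| all nested models, all accuracies | $d\left(1+\frac1\varepsilon+27\ln(1+\varepsilon^{-1/2})\right)$ | $1+\varepsilon$ | 5.2 |
| arbitrary models, summed over budgets | $n\ge d_n$ | $1+\frac{d_n}{n-d_n+1}$ | 5.3 |

## 2 Related work

Chattopadhyay et al. (2012) select batches by minimizing the MMD. Viering et al. (2019) show that, with matched kernels, the Discrepancy, the MMD and the Nuclear Discrepancy are three norms of one matrix. Their bounds do not say how fast the loss decreases along the greedy ordering.

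Relative loss bounds for one model and one budget are well studied. Leverage score sampling gives the factor $1+\varepsilon$ with $O(d\log d+d/\varepsilon)$ labels. See Cohen and Migliorati (2017) for the function space setting and Gajjar et al. (2026) for constrained models. Chen and Price (2019) and Dolbeault and Cohen (2022) remove the logarithm.

Chkifa and Dolbeault (2024) allow any oversampling. With $r=n/(d-1)$ they obtain the factor $1+(1-r^{-1/2})^{-2}$, and with a second method $1+1/r+o(1/r)$. They point out that their procedure is not hierarchical. Borodow (2026) shows that unweighted least squares pays an extra factor that depends on the leverage scores. We allow weighted and other linear fits.

Dereziński and Warmuth (2018) show that interpolation on a volume sample of size $d$ is unbiased and has loss factor at most $d+1$. They also introduce sampling by successive deletion. Dereziński, Warmuth and Hsu (2022) give unbiased estimators with $O(d\log d+d/\varepsilon)$ labels. Our deletion process builds on theirs, but changes the weights between deletions. It is a measure-valued martingale of the kind that Chen and Eldan (2022) call a localization scheme. What we need from it is that its bound holds along one ordering that begins with a volume sample.

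The closest work on growing models is that of Arras, Bachmayr and Cohen (2019) and Migliorati (2019). They reuse samples across nested spaces and need of order $d\log d$ of them. We borrow from Migliorati the device of drawing a separate sample for each basis vector. Improving an estimate by repeatedly sampling its residual is due to Wasilkowski and Woźniakowski (2007); see also Krieg (2019).

We use the monotone couplings of Lyons (2003) and of Borcea, Brändén and Liggett (2009). Nested interpolation with the growing factor $d+1$ follows at once from Lyons's theorem and the result of Dereziński and Warmuth, and we claim no novelty for it. The average-case calculation behind Theorem 4 follows Deshpande et al. (2006) and Guruswami and Sinop (2012).

In summary, earlier methods with small oversampling are not nested, and earlier nested methods lose a logarithmic or constant factor in labels. To our knowledge, Theorem 2 is the first result for general nested models that combines a bounded loss factor with arbitrarily small oversampling.

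## 3 Setting and notation

The pool $\hat P=(x_1,\dots,x_N)$ has an unknown label vector $y\in\mathbb R^N$, about which we assume nothing. We identify a hypothesis with its vector of predictions $h\in\mathbb R^N$. Its loss is
$$L(h)=\frac1N\|h-y\|^2 .$$
A model is a subspace $V\subset\mathbb R^N$, with orthogonal projection $P_V$. The best fit has loss $L^*_V=L(P_Vy)$, and every $h\in V$ satisfies
$$L(h)=L_V^*+\frac1N\|h-P_Vy\|^2. \tag{1}$$
A *hierarchy* is a sequence $V_1\subset\dots\subset V_D$ with $\dim V_d=d$. Any nested sequence of models can be refined to a hierarchy. Examples are polynomials of increasing degree and leading kernel principal components.

A batch is a set $\hat Q\subset\{1,\dots,N\}$. All batches and orderings are random, with a distribution that does not depend on $y$. The "first $n$ points" of an ordering are its first $\min(\lfloor n\rfloor,N)$ entries.

**Definition 1** A batch $\hat Q$ *serves* $(V,\varepsilon)$ if there is a random matrix $M$, drawn jointly with $\hat Q$ and without labels, such that the following hold. The range of $M$ lies in $V$, its columns outside $\hat Q$ are zero, and for every $y$
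$$\mathbb E\,My=P_Vy,\qquad \mathbb E\,L(My)\le(1+\varepsilon)L_V^* .$$

Thus $My$ uses only the labels in $\hat Q$. A superset of $\hat Q$ also serves $(V,\varepsilon)$. Moreover,
$$\hat Q\text{ serves }(V',\varepsilon)\text{ and }V\subset V'\quad\Longrightarrow\quad\hat Q\text{ serves }(V,\varepsilon). \tag{2}$$
Indeed, $P_VM$ is unbiased for $P_V$, $\|P_VMy-P_Vy\|\le\|My-P_{V'}y\|$, and $L^*_{V'}\le L^*_V$.

If $U$ has $d$ orthonormal columns that span $V$, a *volume sample* of $V$ is a random set $B$ of $d$ indices with probability $\det(U_B)^2$. Here $U_B$ consists of the rows in $B$.

Appendix C transfers the results from the pool to a known input distribution.

## 4 Analysis of a fixed model

We build the ordering backwards, by deleting points from the pool. Surviving points gain weight, at a speed that exactly compensates for the risk of deletion.

### 4.1 The deletion process

Let $u_i\in\mathbb R^d$ be the rows of $U$. Call weights $a\in[0,\infty)^N$ *admissible* if $G=\sum_ia_iu_iu_i^T$ is invertible. Let their support $S$ have $d+k$ elements. For $i\in S$ define
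$$T=\operatorname{tr}G^{-1},\qquad \pi_i=1-a_iu_i^TG^{-1}u_i,\qquad \beta_i=\frac{a_i\|G^{-1}u_i\|^2}{T}.$$
The number $\pi_i\ge0$ measures how redundant point $i$ is, and $\beta_i\ge0$ measures its influence on the fit. They satisfy $\sum_{i\in S}\pi_i=k$ and $\sum_{i\in S}\beta_i=1$. For $k\ge1$ put
$$\rho_i=\frac{\pi_i}{\pi_i+k^2\beta_i}\in[0,1]. \tag{3}$$
The denominator is positive, because $\beta_i=0$ forces $u_i=0$ and $\pi_i=1$.

**Algorithm 1: Ordering for a fixed model**

1. Set $a_i=1$ for all $i$.
2. While the support has more than $d$ elements, perform a *step*. Let the weights follow $\dot a_i=\rho_i(a)\,a_i$, while each point $i$ is deleted with hazard rate $\rho_i(a)\pi_i(a)$. At the first deletion, set the weight of that point to zero and end the step.
3. Output the $d$ survivors, followed by the other points in reverse order of deletion.

The first $n$ points are the support at the moment when it reaches size $n$. Let $h_n$ be the weighted least squares fit with the weights at that moment.

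### 4.2 A bound for every prefix

Write $w=G^{-1}\sum_ia_iu_iy_i$ for the fitted coefficients, $g_i=y_i-u_i^Tw$ for the residuals, and $Z=\sum_ia_ig_i^2$. The product $TZ$ acts as a reserve from which all later variance is paid. One step spends at most a fraction $1/k^2$ of it.

**Lemma 1** (One step) *Start from admissible weights with support size $d+k$, where $k\ge1$. The step ends almost surely, with admissible weights. Using primes for the new values, we have $\mathbb Ew'=w$ and*
$$\mathbb E\|w'-w\|^2\le\frac{TZ}{k^2},\qquad \mathbb E\|w'-w\|^2+\mathbb E\,T'Z'\le TZ .$$

**Theorem 1** (All budgets) *Let $1\le d=\dim V<N$. The first $d$ points of Algorithm 1 are a volume sample of $V$. For every $d\le n\le N$ and every $y$, we have $\mathbb Eh_n=P_Vy$ and*
$$\mathbb E\,L(h_n)\le\Big(1+\frac d{n-d+1}\cdot\frac{N-n}{N-d}\Big)L_V^* .$$
*The sequence $h_N,h_{N-1},\dots,h_d$ is a martingale.*

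Jensen's inequality and Doob's maximal inequality give the following consequence.

**Corollary 1** *For every $y$, the learning curve $n\mapsto\mathbb E\,L(h_n)$ is nonincreasing, and*
$$\mathbb E\max_{m\ge n}L(h_m)\le\Big(1+\frac{4d}{n-d+1}\Big)L^*_V .$$

The second bound covers an annotator who stops at any time after $n$ labels, even if the decision depends on the labels.

## 5 Growing models

### 5.1 One ordering for a hierarchy

Theorem 1 splits a good batch into a volume sample and a further set of points, which we call its *supplement*. A supplement of size $\lfloor d/\varepsilon\rfloor$ brings the loss factor down to $1+\varepsilon$. Lyons's theorem allows the volume samples of all models in a hierarchy to be nested. Only the supplements have to be bought again as the model grows, and they can be small.

**Theorem 2** (All models) *For every hierarchy and every $r>1$, there is a random ordering of the pool such that, for every $d\le D$, its first $rd$ points serve $\big(V_d,\,4r/(r-1)^2\big)$. That is, they give an unbiased fit $h\in V_d$ with*
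$$\mathbb E\,L(h)\le\Big(\frac{r+1}{r-1}\Big)^2L^*_{V_d}\qquad\text{for every }y .$$

No finite factor is possible with fewer than $d$ labels. Also,
$$\frac{4r}{(r-1)^2}=\frac{4}{(\sqrt r+1)^2}\,(1-r^{-1/2})^{-2}.$$
So for fixed $r$ and large $d$, this ordering improves on the factor $1+(1-r^{-1/2})^{-2}$ that Chkifa and Dolbeault obtain with a batch made for a single model.

### 5.2 All models and all accuracies

One may also want small models to be fitted accurately and large models roughly, and revise these demands later. One construction handles all such demands. Define
$$\psi(\varepsilon)=1+\frac1\varepsilon+27\ln\Big(1+\frac1{\sqrt\varepsilon}\Big).$$

**Theorem 3** (All models and accuracies) *For every hierarchy there are jointly distributed batches $\hat Q(d,\varepsilon)$, for $d\le D$ and $\varepsilon>0$, with the following properties.*

1. *$\hat Q(d,\varepsilon)$ serves $(V_d,\varepsilon)$.*
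2. *$\hat Q(d,\varepsilon)\subset\hat Q(d',\varepsilon')$ whenever $d\le d'$ and $\varepsilon\ge\varepsilon'$.*
3. *In every realization, for all $m\le D$ and all $0<\varepsilon_1\le\dots\le\varepsilon_m$,*
$$\Big|\bigcup_{d\le m}\hat Q(d,\varepsilon_d)\Big|\le\sum_{d\le m}\psi(\varepsilon_d). \tag{4}$$

By (2), it is no restriction that the $\varepsilon_d$ are nondecreasing. Inequality (4) says that each parameter is paid for once, at a price set by the highest accuracy that is asked of it.

An increasing sequence of batches defines an ordering: list each batch before the new points of the next. This gives the following.

**Corollary 2** *Every hierarchy has an ordering of each of the following kinds.*

1. *For a given nondecreasing sequence $\varepsilon_d\to\infty$, the first $(1+o(1))d$ points serve $(V_d,\varepsilon_d)$ for all $d$. The $o(1)$ term depends only on the sequence.*
2. *For all $d\le m\le D$, the first $m(H_m+55)$ points serve $(V_d,d/m)$, where $H_m=\sum_{j\le m}1/j$.*

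### 5.3 The area under the learning curve

Viering et al. summarize an ordering by the sum of its losses over all budgets. For this criterion the constant of Theorem 1 survives any change of model. The models do not even have to be nested.

**Theorem 4** (Area under the learning curve) *For $1\le n<N$, let $W_n$ be any model of dimension $d_n\le n$, and let $\omega_n>0$. There is a random ordering, with fits $h_n\in W_n$ that are linear in its first $n$ labels, such that for every $y$*
$$\sum_n\omega_n\,\mathbb E\,L(h_n)\le\sum_n\omega_n\Big(1+\frac{d_n}{n-d_n+1}\Big)L^*_{W_n}.$$

**Proof sketch** By convex duality it suffices to prove the bound on average, for every covariance matrix of the labels. The average excess loss is then the nuclear norm of an error covariance. Determinantal sampling controls this norm at every budget, and its samples of different sizes can be nested.

The argument explains why an average-case criterion can be the right tool even for worst-case labels. The prior has to be the least favorable one, and the batch has to be random.

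## 6 Tightness and kernel models

### 6.1 Lower bounds

The following bounds hold for a single batch that is designed with full knowledge of the demands. The fit may be any measurable function of the observed labels with values in the model, biased or not.

**Proposition 1** (Lower bounds)

1. *For all $m\ge1$ and $b\ge2$, there is a hierarchy on $mb$ points with the following property. Any batch that permits expected loss at most $(1+\varepsilon_d)L^*_{V_d}$, for all $d\le m$ and all $y$, satisfies*
$$\mathbb E|\hat Q|\ge\sum_{d\le m}\max\Big\{1,\frac1{\varepsilon_d+1/b}\Big\}.$$
2. *If $2\varepsilon$ is a positive integer that divides $d$, there is a model of dimension $d$ for which the factor $1+\varepsilon$ requires $\mathbb E|\hat Q|\ge d\,(1+1/(4\varepsilon))$.*

The ratio $\psi(\varepsilon)/\max(1,1/\varepsilon)$ is bounded, and it tends to one both as $\varepsilon\to0$ and as $\varepsilon\to\infty$. Letting $b\to\infty$, we see that (4) is always optimal up to a constant, and that its leading constant is optimal in both limits.

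The term $mH_m$ in Corollary 2 is also necessary. Serving one model $V_d$ at accuracy $d/m$ takes at most $d+m$ labels, but serving all $d\le m$ takes $(1+o(1))\,m\ln m$ in the worst case. The second part of the proposition shows that a bounded factor is impossible at $r=1$.

### 6.2 Kernel regularized least squares

Let $K$ be a positive semi-definite kernel. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the kernel matrix divided by $N$, extended by zeros. For $\mu>0$, the optimal KRLS objective on the fully labeled pool and the effective dimension are
$$J_\mu=\min_h\big(L(h)+\mu\|h\|_K^2\big),\qquad d_\mu=\sum_j\frac{\lambda_j}{\lambda_j+\mu}.$$

**Corollary 3** *For every $r>1$ there is a random ordering, with kernel fits $h_n$ from its first $n$ labels, such that for every $y$, every $\mu>0$ and every $n>rd_\mu$,*
$$\mathbb E\,L(h_n)\le\Big(\frac{r+1}{r-1}\Big)^2\frac{n}{n-rd_\mu}\,J_\mu .$$
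*Neither the ordering nor the fits depend on $\mu$. If $y_i=f(x_i)$ for some $f$ in the reproducing kernel Hilbert space, then for every $n$*
$$\mathbb E\,L(h_n)\le\Big(\frac{r+1}{r-1}\Big)^2\lambda_{\lfloor n/r\rfloor+1}\|f\|_K^2 .$$

The first bound is agnostic, and no labels are spent on choosing $\mu$. To put the second in context, the second-moment matrix of $n$ points has rank at most $n$. The Discrepancy of any such batch, for hypotheses of norm at most $\Lambda$, is therefore at least $4\Lambda^2\lambda_{n+1}$.

## 7 Discussion

One gap remains. For large $\varepsilon$, Theorem 2 uses about $2d/\sqrt\varepsilon$ labels beyond the first $d$. The lower bound, and the cost for a single model, are of order $d/\varepsilon$. Theorem 4 closes this gap when losses are summed over budgets. We do not know whether it can be closed at every budget separately.

Theorems 2–4 are existence results. The couplings that they use solve finite but exponentially large linear programs, and we know of no efficient way to sample from them. Algorithm 1 is explicit, although each step involves a differential equation. We make no claim about running time and report no experiments.

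Our fits are linear in the labels, but they are not the unweighted KRLS fit of Viering et al. The guarantees hold in expectation, for each label vector that is fixed before the ordering is drawn. They concern the squared loss. For labels in $\{-1,+1\}$ they bound the zero-one loss only through this surrogate.

## 8 Conclusion

A single-shot learner can commit to one list of queries without knowing the budget or the size of the model. With barely more than one label per parameter, the list guarantees a constant loss factor for every model in a hierarchy and for arbitrary labels. At high accuracy, the leading cost equals that of a batch designed for the final demands. The reason is that volume samples can be reused in full as the model grows, and that a small supplement makes each of them stable.

# Appendix

## A Background theory

### A.1 Weighted least squares

For admissible weights $a$, the Cauchy–Binet formula shows that
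$$p_a(B)=\frac{\det(U_B)^2\prod_{i\in B}a_i}{\det G}$$
is a probability distribution on sets of size $d$. Cramer's rule and Cauchy–Binet give the classical identity (see Ben-Tal and Teboulle 1990)
$$w=\sum_{B:\ \det U_B\ne0}p_a(B)\,U_B^{-1}y_B. \tag{5}$$
In particular, for fixed $U$ and $y$, the vector $w$ is bounded uniformly in $a$.

Setting $a_i$ to zero multiplies $\det G$ by $\pi_i$. If $\pi_i>0$, the new weights are therefore admissible. We mark the new values by $-i$. The Sherman–Morrison formula gives
$$\Delta_i:=w^{-i}-w=-\frac{a_ig_i}{\pi_i}G^{-1}u_i,\qquad T^{-i}=T\Big(1+\frac{\beta_i}{\pi_i}\Big),\qquad Z^{-i}=Z-\frac{a_ig_i^2}{\pi_i}. \tag{6}$$
We also have $\|\Delta_i\|^2=T\beta_ia_ig_i^2/\pi_i^2$ and $p_a^{-i}(B)=\mathbf 1[i\notin B]\,p_a(B)/\pi_i$.

### A.2 Monotone couplings

We use two published results. Each is stated in its source as a stochastic domination between two laws. Strassen's theorem (1965) turns a domination into a coupling by inclusion, and successive couplings can be joined into a Markov chain.

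**Theorem 5** (Lyons 2003, Theorem 6.2) *For every hierarchy there are random sets $B_1\subset\dots\subset B_D$ such that each $B_d$ is a volume sample of $V_d$.*

**Theorem 6** (Borcea, Brändén and Liggett 2009, Proposition 3.5 and Theorem 4.19) *For every positive definite $N\times N$ matrix $C$, there are random sets $S_1\subset\dots\subset S_N$ such that $|S_n|=n$ and $\mathbb P(S_n=S)$ is proportional to $\det C_{SS}$.*

## B Proofs

### B.1 One step (Lemma 1)

All sums run over the current support $S$. The rates (3) are smooth on $(0,\infty)^S$ and lie in $[0,1]$. The differential equation therefore has a solution $a(t)$ for all $t\ge0$, and we evaluate all quantities along it. If $\pi_i=0$, then $\rho_i=0$ and point $i$ is not deleted. We omit such indices from sums that involve deletion.

*The step ends.* Let $\nu_i=\rho_i\pi_i$ and $\nu=\sum_i\nu_i$. By the Cauchy–Schwarz inequality,
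$$\nu=\sum_i\frac{\pi_i^2}{\pi_i+k^2\beta_i}\ge\frac{k^2}{k+k^2}=\frac k{k+1}.$$
Hence the probability $s(t)=\exp(-\int_0^t\nu)$ of no deletion by time $t$ tends to zero. Point $i$ is deleted at time $t$ with density $s\nu_i$.

Since $\sum_i\rho_i(\pi_i+k^2\beta_i)=k$, we have $\sum_i\rho_i\beta_i=(k-\nu)/k^2$. It follows that
$$\sum_i\rho_i(\pi_i+\beta_i)=\frac1k+\nu\Big(1-\frac1{k^2}\Big)\ge\frac1k+\frac{k-1}k=1. \tag{7}$$

*The mean.* We have $\frac{d}{dt}\ln\det G=\sum_i\rho_i(1-\pi_i)$. Therefore, for $B\subset S$,
$$\frac d{dt}\big(s\,p_a(B)\big)=-s\,p_a(B)\sum_{i\in S\setminus B}\rho_i=-s\sum_i\nu_i\,p_a^{-i}(B).$$
Integration over $[0,\infty)$ gives
$$\mathbb E\,p_{a'}(B)=p_{a(0)}(B). \tag{8}$$
By (5), $\mathbb Ew'=w(0)$.

*The variance.* Differentiating the normal equations and using (6) gives
$$\dot w=\sum_i\rho_ia_ig_iG^{-1}u_i=-\sum_i\nu_i\Delta_i .$$
Put $x=w(t)-w(0)$ and $v=\sum_i\nu_i\|\Delta_i\|^2$. Expanding the square, we find
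$$s\sum_i\nu_i\|x+\Delta_i\|^2=sv-\frac d{dt}\big(s\|x\|^2\big).$$
Since $x(0)=0$ and $x$ is bounded, integration yields
$$\mathbb E\|w'-w(0)\|^2=\int_0^\infty sv\,dt. \tag{9}$$

*The first inequality.* We have $\dot T=-T\sum_i\rho_i\beta_i$. Because $w$ minimizes the weighted loss, $\dot Z=\sum_i\rho_ia_ig_i^2$. Hence
$$-\frac d{dt}(sTZ)=sT\Big(Z\sum_i\rho_i(\pi_i+\beta_i)-\sum_i\rho_ia_ig_i^2\Big). \tag{10}$$
By (7), the right-hand side is at least $sT\sum_i(1-\rho_i)a_ig_i^2$. For $\pi_i>0$, definition (3) gives $1-\rho_i=k^2\rho_i\beta_i/\pi_i$, so that
$$T(1-\rho_i)a_ig_i^2=k^2\nu_i\|\Delta_i\|^2.$$
Thus $-\frac d{dt}(sTZ)\ge k^2sv$. Integrate, and use $sTZ\ge0$ and (9).

*The second inequality.* By (6),
$$\nu_i\big(T^{-i}Z^{-i}+\|\Delta_i\|^2\big)=\rho_iT\big((\pi_i+\beta_i)Z-a_ig_i^2\big).$$
Sum over $i$ and multiply by $s$. The result is the right-hand side of (10), whose integral is at most $T(0)Z(0)$. By (9), the integral on the left is $\mathbb E\,T'Z'+\mathbb E\|w'-w(0)\|^2$. ∎

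### B.2 All budgets (Theorem 1)

By (8), $p_a(B)$ is a martingale over the steps. It starts at $\det(U_B)^2$. It ends as the indicator that $B$ is the set of survivors. So the survivors are a volume sample. By Lemma 1, the fits $Uw$ form a martingale that starts at $P_Vy$.

Suppose the process starts from any admissible weights with support size $d+k$, and stops at size $d+j$ with coefficients $\bar w$. We claim that
$$\mathbb E\|\bar w-w\|^2\le\Big(1-\prod_{i=j+1}^k(1-i^{-2})\Big)TZ. \tag{11}$$
This is trivial for $k=j$. For $k>j$, let $\kappa=\prod_{i=j+1}^{k-1}(1-i^{-2})\in[0,1]$, and let $v_0=\mathbb E\|w'-w\|^2$ be the variance of the first step. Orthogonality of martingale increments, the induction hypothesis and Lemma 1 give
$$\mathbb E\|\bar w-w\|^2\le v_0+(1-\kappa)\,\mathbb E\,T'Z'\le(1-\kappa)TZ+\kappa v_0\le\big(1-\kappa(1-k^{-2})\big)TZ .$$
This proves (11).

For $k\ge1$ the product in (11) telescopes to $j(k+1)/((j+1)k)$. The coefficient of $TZ$ is thus $(k-j)/(k(j+1))$. At the start of Algorithm 1 we have $k=N-d$, $T=d$ and $Z=NL_V^*$. Take $j=n-d$ and apply (1). ∎

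### B.3 All models (Theorem 2)

Draw $B_1\subset\dots\subset B_D$ as in Theorem 5. For each $c\le D$, draw a complete run of Algorithm 1 for $V_c$, from its conditional law given that the survivors are $B_c$. If $c=N$, the run has no steps. Since $B_c$ is a volume sample, each run has its original unconditional law.

For $z>0$, let $F_c(z)$ consist of the $\lfloor zc\rfloor$ points that follow $B_c$ in the resulting ordering, or of all remaining points if there are fewer. Since $c/(\lfloor zc\rfloor+1)\le1/z$, Theorem 1 shows that $B_c\cup F_c(z)$ serves $(V_c,1/z)$.

**Lemma 2** *On this probability space, for all $\delta,z>0$, there are batches $A(1)\subset\dots\subset A(D)$ such that $A(d)$ contains $B_d$, serves $(V_d,1/z)$, and satisfies*
$$|A(d)\setminus B_d|\le\Big(\delta+\frac{z(1+\delta)^2}\delta\Big)d .$$

**Proof** Put $b_1=1$ and $c_i=\min(\lfloor(1+\delta)b_i\rfloor,D)$. As long as $c_i<D$, put $b_{i+1}=c_i+1$. The intervals $[b_i,c_i]$ partition $\{1,\dots,D\}$, and $b_{i+1}>(1+\delta)b_i$. For $d\in[b_i,c_i]$ define
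$$A(d)=B_{c_i}\cup\bigcup_{j\le i}F_{c_j}(z).$$
These batches increase with $d$. The batch $A(d)$ serves $(V_{c_i},1/z)$, and hence $(V_d,1/z)$ by (2). Finally, $|B_{c_i}\setminus B_d|=c_i-d\le\delta d$, and
$$\sum_{j\le i}|F_{c_j}(z)|\le z(1+\delta)\sum_{j\le i}b_j\le z(1+\delta)\,\frac{1+\delta}\delta\,d .\qquad∎$$

**Proof of Theorem 2** Take $\delta=(r-1)/(r+1)$ and $z=(r-1)^2/(4r)$. Then
$$\frac{|A(d)|}d\le\frac{2r}{r+1}+\frac{r(r-1)}{r+1}=r .$$
List $A(1)$, then $A(2)\setminus A(1)$, and so on, followed by the rest of the pool. The first $rd$ points contain $A(d)$, and $1+1/z=(r+1)^2/(r-1)^2$. ∎

### B.4 All models and accuracies (Theorem 3 and Corollary 2)

At high accuracy we do not want to buy new supplements for each model. We use additional points that all models can share.

Choose orthonormal vectors $\phi_1,\dots,\phi_D$ such that the first $d$ span $V_d$. For $j\le D$ and $t\ge1$, draw indices $I_{j,t}$ with $\mathbb P(I_{j,t}=i)=\phi_j(i)^2$. They are independent of each other and of everything in Sect. B.3. Define
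$$R(z)=0\quad(z\le2),\qquad R(z)=\lceil z-2+\ln(z-1)\rceil\quad(z>2).$$

**Lemma 3** *Let $z>2$. Suppose that $A$ serves $(V_d,1/2)$, and that $A$ and its fitting matrix are independent of the $I_{j,t}$. Then $A\cup\{I_{j,t}:j\le d,\ t\le R(z)\}$ serves $(V_d,1/z)$.*

**Proof** Let $U=(\phi_1,\dots,\phi_d)$, $w^*=U^Ty$ and $Z^*=\|y-Uw^*\|^2$. Suppose that, before round $t$, we have an unbiased linear estimate $w$ with $\mathbb E\|w-w^*\|^2\le Z^*/\zeta$. For $t=1$ this holds with $\zeta=2$. Put $g=y-Uw$ and
$$\xi=\sum_{j\le d}\frac{g_{I_{j,t}}\,u_{I_{j,t}}}{\|u_{I_{j,t}}\|^2}.$$
We have $\sum_{j\le d}\phi_j(i)^2=\|u_i\|^2$, and the summands of $\xi$ are independent given $w$. Hence
$$\mathbb E[\xi\mid w]=U^Tg=w^*-w,\qquad \mathbb E\big[\|\xi-U^Tg\|^2\mid w\big]\le\|g\|^2=Z^*+\|w-w^*\|^2 .$$
The estimate $w'=w+\xi/(\zeta+2)$ is again linear and unbiased, and
$$\mathbb E\|w'-w^*\|^2\le\frac{(\zeta+1)^2+1+\zeta}{\zeta(\zeta+2)^2}Z^*=\frac{Z^*}{\zeta'},\qquad\text{where }\zeta'=\zeta+1-\frac1{\zeta+1}.$$
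Using $\ln x\ge1-1/x$, we find
$$\ln\frac{\zeta'-1}{\zeta-1}=\ln\frac{\zeta^2+\zeta-1}{\zeta^2-1}\ge\frac{\zeta}{\zeta^2+\zeta-1}\ge\frac1{\zeta+1}.$$
So $\zeta+\ln(\zeta-1)$ starts at $2$ and grows by at least one in each round. After $R(z)$ rounds, $\zeta\ge z$. ∎

**Proof of Theorem 3** For integers $l\ge0$, let $A_l(d)$ be the batches of Lemma 2 with $\delta_l=2^{-l}$ and $z_l=2\delta_l^2$. Then
$$|A_l(d)\setminus B_d|\le(3\delta_l+4\delta_l^2+2\delta_l^3)\,d .$$
For $z>0$, let $l(z)$ be the least $l\ge0$ with $z_{l+1}<z$. This is a nonincreasing function of $z$, and $\delta_{l(z)}\le\min(1,\sqrt{2z})$. With $z=1/\varepsilon$, define
$$\hat Q(d,\varepsilon)=\bigcup_{l\ge l(z)}A_l(d)\ \cup\ \{I_{j,t}:j\le d,\ t\le R(z)\}.$$

Property 2 is immediate. If $z\le2$, then $z\le z_{l(z)}$, and property 1 follows from Lemma 2. If $z>2$, then $l(z)=0$, and it follows from Lemma 3 applied to $A_0(d)$.

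For property 3, let $m_l$ be the number of $d\le m$ with $l(1/\varepsilon_d)\le l$. These $d$ form an initial segment. The union in (4) is therefore contained in
$$B_m\ \cup\bigcup_{l:\,m_l\ge1}\big(A_l(m_l)\setminus B_{m_l}\big)\ \cup\ \{I_{j,t}:j\le m,\ t\le R(1/\varepsilon_j)\}.$$
For every $l_0$,
$$\sum_{l\ge l_0}(3\delta_l+4\delta_l^2+2\delta_l^3)\le\Big(6+\frac{16}3+\frac{16}7\Big)\delta_{l_0}\le14\,\delta_{l_0}.$$
Exchanging the sums over $l$ and $d$, we see that each $d\le m$ contributes at most
$$1+14\min(1,\sqrt{2z})+R(z),\qquad z=1/\varepsilon_d .$$

It remains to compare this with $1+z+27\ln(1+\sqrt z)$. We have $27\ln(1+2^{-1/2})>14$. By concavity and monotonicity, $14\min(1,\sqrt{2z})\le27\ln(1+\sqrt z)$ for all $z$, which settles $z\le2$. For $z>2$, use $R(z)\le z+2\ln(1+\sqrt z)$ and $25\ln(1+\sqrt2)>14$. ∎

**Proof of Corollary 2** For the first part, use the increasing batches $\bigcup_{j\le d}\hat Q(j,\varepsilon_j)$ and the fact that $\psi(\varepsilon_j)\to1$. For the second, the batches $\bigcup_{d\le m}\hat Q(d,d/m)$ increase with $m$. By (4), their size is at most $m+mH_m+27\sum_{d\le m}\sqrt{m/d}\le m(H_m+55)$. ∎

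### B.5 Area under the learning curve (Theorem 4)

Write $P_n=P_{W_n}$ and $h_n=M_ny$. By (1), we need a random ordering and matrices $M_n$ with
$$\mathcal R:=\sum_n\omega_n\,\mathbb E\,(P_n-M_n)^T(P_n-M_n)\ \preceq\ A:=\sum_n\frac{\omega_nd_n}{n-d_n+1}(I-P_n).$$
Let $\mathcal K$ be the set of symmetric matrices that dominate some attainable $\mathcal R$. It is convex, since learners can be mixed.

*The set $\mathcal K$ is closed.* Replacing $M_n$ by its conditional mean given the ordering $\tau$ can only decrease $\mathcal R$. A learner is then described by finitely many probabilities $q_\tau$ and matrices $X_{\tau,n}=\sqrt{q_\tau}M_{\tau,n}$, with
$$\mathcal R=\sum_{\tau,n}\omega_n(\sqrt{q_\tau}P_n-X_{\tau,n})^T(\sqrt{q_\tau}P_n-X_{\tau,n}).$$
Along a convergent sequence in $\mathcal K$ these parameters are bounded, so a subsequence of them converges. In the limit, discard the terms with $q_\tau=0$, which are positive semi-definite. The remaining terms describe a learner whose matrix $\mathcal R$ is dominated by the limit.

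*Separation.* Suppose $A\notin\mathcal K$. Then some symmetric $C$ satisfies $\operatorname{tr}(CA)<\inf_{Y\in\mathcal K}\operatorname{tr}(CY)$. Since $\mathcal K$ is closed under adding positive semi-definite matrices, $C\succeq0$. All elements of $\mathcal K$ are positive semi-definite, so the strict inequality survives adding a small positive multiple of $I$ to $C$. It therefore suffices to find, for every $C\succ0$, a learner with $\operatorname{tr}(C\mathcal R)\le\operatorname{tr}(CA)$.

*The average case.* Use the ordering of Theorem 6. Let $E_S$ be $C_{SS}^{-1}$ padded with zeros, and take $M_n=P_nCE_{S_n}$. Since $E_SCE_S=E_S$,
$$\operatorname{tr}\big(C(P_n-M_n)^T(P_n-M_n)\big)=\operatorname{tr}\big(P_n(C-CE_{S_n}C)\big). \tag{12}$$
Let $\gamma_1\ge\dots\ge\gamma_N$ be the eigenvalues of $C$. Let $e_n$ be their $n$th elementary symmetric polynomial, and $e_n^{-i}$ the same with $\gamma_i$ omitted.

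Differentiate the identity $\sum_{|S|=n}\det C_{SS}=e_n$ with respect to $C$. This shows that $\mathbb E\,E_{S_n}$ is diagonal in an eigenbasis of $C$, with entries $e_{n-1}^{-i}/e_n$. The eigenvalues of $\mathbb E(C-CE_{S_n}C)$ are thus
$$\gamma_i-\gamma_i^2\,\frac{e_{n-1}^{-i}}{e_n}=\frac{\gamma_ie_n^{-i}}{e_n}\le\frac{e_{n+1}}{e_n}.$$
Every set of $n+1$ indices contains at least $n+1-d_n$ indices above $d_n$. Hence
$$(n+1-d_n)\,e_{n+1}\le e_n\sum_{j>d_n}\gamma_j\le e_n\operatorname{tr}\big(C(I-P_n)\big).$$
The expectation of (12) is therefore at most $\frac{d_n}{n-d_n+1}\operatorname{tr}(C(I-P_n))$. Multiply by $\omega_n$ and sum. ∎

### B.6 Lower bounds (Proposition 1)

In both parts we average the assumed guarantee over Gaussian labels. Given the batch, no estimate has smaller mean squared error than the conditional mean.

*Part 1.* Split the pool into $m$ groups of size $b$. Let $V_d$ consist of the vectors that are constant on each of the first $d$ groups and zero elsewhere. Fix $d$. Set the labels to zero outside group $d$. Inside it, let $y_i=\theta+\xi_i$, with independent $\theta\sim\mathcal N(0,\sigma^2)$ and $\xi_i\sim\mathcal N(0,1)$. Then $\mathbb E\|y-P_{V_d}y\|^2=b-1$.

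If $n_d$ labels of the group are observed, the group mean has conditional variance
$$\frac{(b-n_d)^2}{b^2(n_d+\sigma^{-2})}+\frac{b-n_d}{b^2}.$$
As $\sigma\to\infty$ this increases to $1/n_d-1/b$, which is infinite if $n_d=0$. By (1) and monotone convergence,
$$b\,\mathbb E[1/n_d-1/b]\le\varepsilon_d(b-1).$$
Hence $n_d\ge1$ almost surely, and $\mathbb En_d\ge1/(\varepsilon_d+1/b)$ by Jensen's inequality. Sum over $d$.

*Part 2.* Take $d/(2\varepsilon)$ groups of size $b=2\varepsilon+1$. Let $V$ consist of the vectors that sum to zero on each group, so that $\dim V=d$. Set the labels to zero outside one group. Inside it, use the covariance $\sigma^2(I-\Pi)+\Pi$, where $\Pi$ projects onto the constants. Then $\mathbb E\|y-P_Vy\|^2=1$.

If two labels $y_i,y_j$ of the group are unobserved, their difference is independent of all observed labels and has variance $2\sigma^2$. It is a linear function of $P_Vy$, so this event must have probability zero.

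If exactly one label is unobserved, its conditional variance is the reciprocal of the corresponding diagonal entry of the inverse covariance. This increases to $b$ as $\sigma\to\infty$. The least mean squared error for $P_Vy$ then tends to $b(1-1/b)=2\varepsilon$, so this event has probability at most $1/2$.

Each group therefore receives at least $2\varepsilon+1/2$ labels in expectation. Sum over the groups. ∎

### B.7 Kernel models (Corollary 3)

Let $\phi_j$ be orthonormal eigenvectors of the kernel matrix, and let $D$ be its rank. Apply Theorem 2 to $V_d=\operatorname{span}(\phi_1,\dots,\phi_d)$. At budget $n$ use the model with $d=\min(\lfloor n/r\rfloor,D)$, and put $h_n=0$ if $d=0$. Write $\lambda=\lambda_{\lfloor n/r\rfloor+1}=\lambda_{d+1}$.

Solving KRLS in the eigenbasis gives
$$J_\mu=\frac1N\sum_j\frac\mu{\lambda_j+\mu}\langle y,\phi_j\rangle^2\ge\frac\mu{\lambda+\mu}L^*_{V_d}.$$
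Also $d_\mu\ge\frac nr\cdot\frac\lambda{\lambda+\mu}$, so that $\frac\mu{\lambda+\mu}\ge1-rd_\mu/n$. This proves the first bound.

In the realizable case $J_\mu\le\mu\|f\|_K^2$, and hence $L^*_{V_d}\le(\lambda+\mu)\|f\|_K^2$. Let $\mu\to0$. ∎

## C Remark on the loss under the input distribution

Suppose that the input distribution $P$ is known, and let $V_1\subset\dots\subset V_D\subset L_2(P)$. For every $\alpha>0$, Theorems 2 and 3 then hold for the loss $\|h-f\|^2_{L_2(P)}$ and all $f\in L_2(P)$. The batch sizes are unchanged, the loss factors are multiplied by $1+\alpha$, and unbiasedness is no longer claimed.

To see this, let $\varphi_1,\dots,\varphi_D$ be an orthonormal basis adapted to the hierarchy. Draw an unlabeled pool of $N$ independent points from the density $q=\frac12(1+\frac1D\sum_j\varphi_j^2)$ with respect to $P$. For a function $f$, let $\tilde f$ be the vector with entries $f(x_i)/\sqrt{Nq(x_i)}$. Put $\Phi_d=(\tilde\varphi_1,\dots,\tilde\varphi_d)$.

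Given $\eta\in(0,1)$, take $N\ge2D/\eta^2$ so large that $\Phi_D^T\Phi_D\succeq(1-\eta)I$ has probability at least $1-\eta$. Condition on this event, and apply the theorems to the column spaces of the $\Phi_d$ with labels $\tilde f$. Taking the couplings of maximal entropy makes the construction measurable in the pool.

Fix $d$, and write $f=\sum_{j\le d}w_j\varphi_j+g$ with $g\perp V_d$. Before conditioning,
$$\mathbb E\|\tilde g\|^2=\|g\|^2,\qquad \mathbb E\|\Phi_d^T\tilde g\|^2\le\frac{2D}N\|g\|^2\le\eta^2\|g\|^2 .$$
The second bound holds because $\Phi_d^T\tilde g$ is a sum of independent centered vectors.

Let $\bar w$ be the least squares coefficients on the whole pool. On the event, $\|\bar w-w\|\le\|\Phi_d^T\tilde g\|/(1-\eta)$. Given the pool, a batch that serves accuracy $\varepsilon$ yields coefficients $\hat w$ with $\mathbb E\|\hat w-\bar w\|^2\le\varepsilon\|\tilde g\|^2/(1-\eta)$. Conditioning increases the expectation of a nonnegative variable by a factor of at most $1/(1-\eta)$. Minkowski's inequality now gives
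$$\mathbb E\|h-f\|^2=\|g\|^2+\mathbb E\|\hat w-w\|^2\le\Big(1+\frac{(\sqrt\varepsilon+\eta)^2}{(1-\eta)^3}\Big)\|g\|^2 .$$
For small $\eta$ this is at most $(1+\alpha)(1+\varepsilon)\|g\|^2$, uniformly in $\varepsilon$, $d$ and $f$.

## References

- Arras, B., Bachmayr, M., & Cohen, A. (2019). Sequential sampling for optimal weighted least squares approximations in hierarchical spaces. *SIAM Journal on Mathematics of Data Science*, 1(1), 189–207.
- Ben-Tal, A., & Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, 139, 165–170.
- Borcea, J., Brändén, P., & Liggett, T. M. (2009). Negative dependence and the geometry of polynomials. *Journal of the American Mathematical Society*, 22(2), 521–567.
- Borodow, E. (2026). The value of labels in data selection for least squares. arXiv:2611.28169.
- Chattopadhyay, R., Wang, Z., Fan, W., Davidson, I., Panchanathan, S., & Ye, J. (2012). Batch mode active sampling based on marginal probability distribution matching. In *KDD*, pp. 741–749.
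- Chen, X., & Price, E. (2019). Active regression via linear-sample sparsification. In *COLT*.
- Chen, Y., & Eldan, R. (2022). Localization schemes: A framework for proving mixing bounds for Markov chains. In *FOCS*.
- Chkifa, A., & Dolbeault, M. (2024). Randomized least-squares with minimal oversampling and interpolation in general spaces. *SIAM Journal on Numerical Analysis*, 62. arXiv:2306.07435.
- Cohen, A., & Migliorati, G. (2017). Optimal weighted least-squares methods. *SMAI Journal of Computational Mathematics*, 3, 181–203.
- Dereziński, M., & Warmuth, M. K. (2018). Reverse iterative volume sampling for linear regression. *Journal of Machine Learning Research*, 19.
- Dereziński, M., Warmuth, M. K., & Hsu, D. (2022). Unbiased estimators for random design regression. *Journal of Machine Learning Research*, 23.
- Deshpande, A., Rademacher, L., Vempala, S., & Wang, G. (2006). Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2, 225–247.
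- Dolbeault, M., & Cohen, A. (2022). Optimal pointwise sampling for $L^2$ approximation. *Journal of Complexity*, 68. arXiv:2105.05545.
- Gajjar, A., Kumar, S., Makkar, A., Musco, C., & Zhou, Y. (2026). Improved leverage score sampling for constrained active linear regression. arXiv:2611.23801.
- Guruswami, V., & Sinop, A. K. (2012). Optimal column-based low-rank matrix reconstruction. In *SODA*.
- Krieg, D. (2019). Optimal Monte Carlo methods for $L^2$-approximation. *Constructive Approximation*, 49, 385–403.
- Lyons, R. (2003). Determinantal probability measures. *Publications Mathématiques de l'IHÉS*, 98, 167–212.
- Migliorati, G. (2019). Adaptive approximation by optimal weighted least-squares methods. *SIAM Journal on Numerical Analysis*, 57(5), 2217–2245.
- Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36(2), 423–439.
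- Viering, T. J., Krijthe, J. H., & Loog, M. (2019). Nuclear discrepancy for single-shot batch active learning. *Machine Learning*, 108(8–9), 1561–1599.
- Wasilkowski, G. W., & Woźniakowski, H. (2007). The power of standard information for multivariate approximation in the randomized setting. *Mathematics of Computation*, 76, 965–988.
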